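# A class of nonlinear least-squares problems for which the damped Gauss–Newton method converges from every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting an increasing solution of $y'=c_1\varphi_1(y)+\dots+c_n\varphi_n(y)$ to more than $n+1$ data, where the initial value and the real coefficients are unknown. If the $\varphi_j$ form a $C^1$ Haar system satisfying an endpoint condition, we show that a best least-squares approximation exists for all strictly increasing data. For polynomial laws of any degree, and for the logistic and Gompertz laws, we show that for such data the Gauss–Newton method with a suitably regulated step converges from every starting point. Its limit is a stationary point, and is the global minimizer if the data are close enough to the model. The same conclusions hold for the four-parameter Richards–Schnute curve, fitted on the logarithmic scale to strictly increasing, strictly log-concave data. They also hold for positive sums of exponentials, with data in an explicit open cone containing the model.

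*Keywords:* Nonlinear least squares; Parameter estimation; Gauss–Newton method; Haar condition

## 1. Introduction

Growth in biology and economics is commonly described by a scalar differential equation with unknown coefficients. A standard example is

$$y'=cy\left[1-\left(\frac yA\right)^\gamma\right],\qquad c,A,\gamma>0, \tag{1.1}$$

whose increasing solutions are the asymmetric $S$-functions, or Richards curves,

$$y(t)=A\left(1+be^{-c\gamma t}\right)^{-1/\gamma},\qquad b>0. \tag{1.2}$$

The parameters are estimated by least squares from data $(p_i,t_i,f_i)$, $i=1,\dots,m$, consisting of weights, times and measured values. One needs to know whether optimal parameters exist, and whether the iteration used to compute them converges.

Scitovski [18] studied existence for (1.2) with $A$ and $\gamma$ fixed. His main hypothesis is Chebyshev's inequality

$$\sum p_it_if_i\sum p_i-\sum p_it_i\sum p_if_i>0. \tag{1.3}$$

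It makes the antigradient point inwards on the part of the boundary where the curve becomes constant. The other degenerate curves, which are step functions, are excluded by further conditions. These were weakened in [9]. Existence criteria were later obtained separately for the logistic [10], Gompertz [8] and Bass [14] models. For general criteria, which compare a trial value of the sum of squares with its values at infinity, see [4].

Existence does not imply convergence. The usual theorems on convergence of the damped Gauss–Newton method from a distant starting point need a compact level set or uniform bounds on the Jacobian (see [5,6]). Growth models generally have neither, since constants and step functions lie at a finite distance from the data but outside the parameter set. Escape of the iterates towards such a boundary is a familiar cause of failure, called parameter evaporation in [19]. A failure of convergence is also reported in [18, Example 2.6].

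In this paper we give a condition on signs which excludes all degenerate curves at once. It yields existence (Theorem 2.5). For analytic models satisfying a tameness assumption, it also yields convergence of the damped Gauss–Newton method (3.1)–(3.3) to a stationary point from every starting point (Theorem 3.3). We always assume that there are more data than parameters. We verify the hypotheses in three cases.

1. The laws $y'=\sum_{j=1}^n c_j\varphi_j(y)$ with strictly increasing data (Theorem 4.1). Existence holds for every $C^1$ Haar system satisfying an endpoint condition. Convergence holds, among others, for polynomials of any degree and for the logistic and Gompertz laws.
2. Sums of $q$ exponentials with positive amplitudes (Theorem 5.1). The data lie in an open cone containing all positive mixtures of at least $q$ exponentials.
3. The curve (1.2) with $A$ and $\gamma$ also unknown, in Schnute's completed form [17], fitted on the logarithmic scale (Theorem 6.1). The observed relative growth rates must be positive and strictly decreasing.

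The positive weights and the spacing of the times are arbitrary. For data near the model the limit is the global minimizer. For other data we claim only that it is stationary.

In cases 1 and 3 the coefficients have no prescribed signs, so the fitted curve need not saturate. Our existence theorem therefore complements [8,10,14], where signs are prescribed. We know of no earlier existence theorem for general laws of type 1, and of no earlier proof of Gauss–Newton convergence from arbitrary starting points in any of the three cases.

The local and global Haar conditions and the alternation arguments come from nonlinear Chebyshev approximation [2,15]. Existence of best exponential approximations to completely monotone functions is classical [2,11], so the main point in case 2 is convergence. Statistical properties of monotone trajectory fitting are studied in [16]. Global convergence of a different algorithm, the population EM iteration for univariate Gaussian mixtures, is the subject of [20].

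## 2. Existence of best approximations

Let $p_i>0$ and $t_1<\dots<t_m$. Consider a model function $g(t;\theta)$, where $t\in[t_1,t_m]$ and $\theta$ lies in a nonempty open set $\Theta\subset\mathbb R^N$. We assume throughout that $m>N$ and that $g$ and $\partial_\theta g$ are continuous. Put

$$G(\theta)=\big(g(t_i;\theta)\big)_{i=1}^m,\qquad \mathcal M=G(\Theta),\qquad T(\theta)=\operatorname{range}G'(\theta).$$

On $\mathbb R^m$ we use the inner product $\langle x,y\rangle=\sum p_ix_iy_i$ and its norm. For $f=(f_1,\dots,f_m)$, the problem is to minimize

$$F(\theta)=\tfrac12\|f-G(\theta)\|^2,\qquad\theta\in\Theta. \tag{2.1}$$

Condition (1.3) alone does not ensure a solution, even for nondecreasing data.

**Example 2.1.** Fit strictly increasing solutions of $y'=c_1+c_2y$ to $f=(0,0,0,1)$ at $t=1,2,3,4$. The solutions $e^{c(t-4)}$, $c\to\infty$, show that $\inf F=0$. No strictly increasing function attains this value.

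Recall that an $n$-dimensional space of continuous functions on an interval is a *Haar space* if each nonzero element has at most $n-1$ zeros. We use two standard properties (see [2,12]).

**(H1)** If an element $v$ is alternately $\ge0$ and $\le0$ at $n+1$ successive points, then $v=0$.

**(H2)** If strict signs with at most $n-1$ changes are prescribed at finitely many points, then some element has these signs.

**Definition 2.2.** We call $g$ a *Haar model* if the functions

$$g(\cdot\,;\theta)-g(\cdot\,;\tilde\theta)\quad(\theta\ne\tilde\theta),\qquad \partial_\theta g(\cdot\,;\theta)\,d\quad(d\ne0)$$

all have at most $N-1$ zeros in $[t_1,t_m]$.

For a Haar model, any $N$ components of $G$ form a diffeomorphism of $\Theta$ onto an open subset of $\mathbb R^N$.

**Definition 2.3.** A vector $u\in\mathbb R^m$ *alternates* if there are indices $i_0<\dots<i_N$ and a sign $\varepsilon=\pm1$ such that

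$$\varepsilon(-1)^ju_{i_j}\ge0,\qquad j=0,\dots,N.$$

The set of these vectors is denoted by $\mathcal A$. A point $s\in\mathbb R^m$ is a *degenerate limit* if $s=\lim G(\theta_k)$ for a sequence $(\theta_k)$ with no accumulation point in $\Theta$. An open convex set $\mathcal C\supset\mathcal M$ is *admissible* if

$$f-s\notin\mathcal A\quad\text{for every }f\in\mathcal C\text{ and every degenerate limit }s. \tag{2.2}$$

The set $\mathcal A$ is closed, contains $0$, and is invariant under scalar multiplication. Condition (2.2) will take the place of (1.3).

**Lemma 2.4.** *Let $g$ be a Haar model.*

(i) *If $u\perp T(\theta)$, then $u\in\mathcal A$.*

(ii) *If $G(\theta)-G(\tilde\theta)\in\mathcal A$, then $\theta=\tilde\theta$.*

(iii) *Let $\mathcal C$ be admissible and $f\in\mathcal C$. If $G(\theta_k)\to s$ and $f-s\in\mathcal A$, then $(\theta_k)$ converges in $\Theta$. In particular, $\overline{\mathcal M}\cap\mathcal C=\mathcal M$ and $G$ is an embedding.*

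**Proof.** (i) If $u\notin\mathcal A$, then $u\ne0$ and its nonzero entries have at most $N-1$ sign changes. By (H2), there is $h\in T(\theta)$ with $\langle u,h\rangle>0$.

(ii) Suppose $\theta\ne\tilde\theta$. At one of the $N+1$ alternation indices the difference is nonzero. The values at the other $N$ indices are local coordinates on $\Theta$, so a small change of $\theta$ makes all $N+1$ inequalities strict. The difference of the two curves then has $N$ zeros, contrary to Definition 2.2.

(iii) By (2.2), $s$ is not a degenerate limit. Hence every subsequence of $(\theta_k)$ has an accumulation point in $\Theta$, which must be the unique preimage of $s$. For the last assertion take $f=s$. ∎

Call a norm *monotone* if it is nondecreasing in the absolute value of each coordinate. All weighted $\ell^p$ norms, $1\le p\le\infty$, are monotone.

**Theorem 2.5.** *Let $g$ be a Haar model with an admissible set $\mathcal C$, and let $f\in\mathcal C$. Then*

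(I) *in every weighted maximum norm, $f$ has exactly one best approximation from $\mathcal M$, and its residual alternates;*

(II) *in every monotone norm, $f$ has a best approximation from $\mathcal M$. In particular, $F$ attains its infimum on $\Theta$.*

**Proof.** (I) Write $\|x\|_w=\max_i|x_i|/w_i$, with $w_i>0$. Let $E$ be the set of those $f\in\mathcal C$ which have a best approximation from $\mathcal M$. It contains $\mathcal M$.

Let $f\in E$ have the best approximation $G(\theta)$, and put $r=f-G(\theta)$ and $\mu=\|r\|_w$. There are $N+1$ indices at which $r_i=\pm\mu w_i$ with alternating signs. This is trivial for $\mu=0$. If it failed for $\mu>0$, then (H2), applied at the extremal indices, would give a direction of decrease. Thus $r\in\mathcal A$.

Suppose that $s\in\overline{\mathcal M}$ and $\|f-s\|_w\le\mu$. Then

$$G(\theta)-s=(f-s)-r$$

alternates at the same indices. Since $G(\theta)\in\mathcal C$, Lemma 2.4(iii) gives $s\in\mathcal M$, and (ii) gives $s=G(\theta)$. So $G(\theta)$ is the only nearest point to $f$ in $\overline{\mathcal M}$.

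It follows that, for data near $f$, all nearest points in $\overline{\mathcal M}$ are near $G(\theta)$. They therefore lie in $\overline{\mathcal M}\cap\mathcal C=\mathcal M$. Hence $E$ is open.

Now let $f^k\in E$ tend to $f\in\mathcal C$. A subsequence of the best approximations converges to a nearest point $s$ to $f$ in $\overline{\mathcal M}$. Since $\mathcal A$ is closed, $f-s\in\mathcal A$, and so $s\in\mathcal M$. Hence $E$ is also closed in the connected set $\mathcal C$, and $E=\mathcal C$.

(II) Let $s$ be a nearest point to $f$ in $\overline{\mathcal M}$ for the given norm. Apply (I) with $w_i=|f_i-s_i|+1/k$. We obtain $x^k\in\mathcal M$ such that

$$f-x^k\in\mathcal A,\qquad |f_i-x_i^k|\le|f_i-s_i|+1/k\quad(i=1,\dots,m).$$

An accumulation point of $(x^k)$ lies in $\mathcal M$ by Lemma 2.4(iii). By monotonicity it is at least as near to $f$ as $s$ is. ∎

Near the model there are no other stationary points anywhere in $\Theta$.

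**Theorem 2.6.** *Let $g$ be a Haar model with $G\in C^2$ and an admissible set $\mathcal C$. There is an open set $\mathcal U$, $\mathcal M\subset\mathcal U\subset\mathcal C$, such that for $f\in\mathcal U$ the function $F$ has exactly one stationary point, which is its global minimizer.*

**Proof.** Let $f^k\to\bar f=G(\bar\theta)$, and let $\theta_k$ be stationary for the data $f^k$. We show that $\theta_k\to\bar\theta$. By Lemma 2.4(i), $f^k-G(\theta_k)$ alternates. We may assume that its alternation indices $i_0,\dots,i_N$ do not depend on $k$.

Suppose that, for some $l$, $G_{i_l}(\theta_k)$ stays away from $\bar f_{i_l}$ along a subsequence. Choose $\tilde\theta_k\to\bar\theta$ so that $G(\tilde\theta_k)$ equals $f^k$ at the other $N$ indices. Then $G(\tilde\theta_k)-G(\theta_k)$ agrees with $f^k-G(\theta_k)$ at those indices. For large $k$ in the subsequence, the two vectors also have the same nonzero sign at $i_l$. This contradicts Lemma 2.4(ii). Thus $G_{i_l}(\theta_k)\to\bar f_{i_l}$ for every $l$, and hence $\theta_k\to\bar\theta$.

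For the data $\bar f$, the Hessian of $F$ at $\bar\theta$ is the positive definite form $d\mapsto\|G'(\bar\theta)d\|^2$. By the implicit function theorem, nearby data have exactly one stationary point near $\bar\theta$. By the preceding argument, sufficiently near data have no others. Theorem 2.5 shows that this point is the global minimizer. ∎

## 3. Convergence of the Gauss–Newton method with regulated step

Fix positive numbers $\eta_k\to0$ with $\sum\eta_k=\infty$, for example $\eta_k=1/(k+1)$. Given $\theta_k\in\Theta$, put $g_k=G(\theta_k)$ and

$$d_k=\arg\min_d\|f-g_k-G'(\theta_k)d\|,\qquad h_k=G'(\theta_k)d_k,\qquad \theta_{k+1}=\theta_k+\alpha_kd_k. \tag{3.1}$$

Here $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which $\theta_k+\alpha d_k\in\Theta$ and

$$F(\theta_k+\alpha d_k)\le F(\theta_k)-\tfrac14\alpha\|h_k\|^2, \tag{3.2}$$

$$\|G(\theta_k+\alpha d_k)-g_k-\alpha h_k\|\le\eta_k\alpha\|h_k\|. \tag{3.3}$$

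Condition (3.2) is Armijo's rule. Condition (3.3) checks the accuracy of the linearization, in the spirit of the damping strategies in [6], and needs no further evaluation of $G$. Both hold for small $\alpha$, so the iteration is well defined. The point $\theta_k$ is stationary exactly when $h_k=0$, and then the sequence remains constant.

To show that the iterates cannot reach a degenerate limit, we must rule out spiralling of $\mathcal M$ near its boundary.

**Definition 3.1.** The model is *tame* if $G$ is real analytic and the intersections of $\mathcal M$ with balls are definable in an o-minimal structure on the real field.

In the applications we use only the o-minimal structure $\mathbb R_{\rm an,exp}$ (see [7]). Its definable sets are those described by equations, inequalities and real quantifiers, using polynomials, the exponential function, and analytic functions restricted to compact boxes. The next lemma is the standard fact that Whitney's condition (b) holds over a point.

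**Lemma 3.2.** *Let $g$ be a tame Haar model with an admissible set. If $G(\theta_k)\to s\notin\mathcal M$, then*

$$\operatorname{dist}\left(\frac{G(\theta_k)-s}{\|G(\theta_k)-s\|},\,T(\theta_k)\right)\to0.$$

**Proof.** By Lemma 2.4(iii), $\mathcal M$ is an embedded manifold with tangent spaces $T(\theta)$. Suppose the assertion fails. Then, for some $\delta>0$, the points of $\mathcal M$ near $s$ at which this distance is at least $\delta$ form a definable set with $s$ in its closure.

By the curve selection and monotonicity theorems [7], this set contains a definable $C^1$ curve $x(\tau)$, $0<\tau<\tau_0$, which we may parametrize so that $\|x(\tau)-s\|=\tau$. Each component of $x'(\tau)$ has a finite or infinite limit as $\tau\to0$. By l'Hôpital's rule, the unit vector $(x(\tau)-s)/\tau$ has the same limits, which are therefore finite. Thus its distance from the tangent vector $x'(\tau)$ tends to zero, a contradiction. ∎

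**Theorem 3.3.** *Let $g$ be a tame Haar model with an admissible set $\mathcal C$, and let $f\in\mathcal C$. For every $\theta_0\in\Theta$, the sequence (3.1)–(3.3) converges to a stationary point $\theta^*\in\Theta$ of $F$. If $f$ belongs to the set $\mathcal U$ of Theorem 2.6, then $\theta^*$ is the global minimizer.*

**Proof.** The vector $h_k$ is the orthogonal projection of $f-g_k$ on $T(\theta_k)$. Hence, by Lemma 2.4(i),

$$u_k:=f-g_k-h_k\perp T(\theta_k),\qquad u_k\in\mathcal A. \tag{3.4}$$

By (3.2), the sequences $(g_k)$, $(h_k)$ and $(u_k)$ are bounded, and

$$\sum_k\alpha_k\|h_k\|^2<\infty. \tag{3.5}$$

*Step 1. The sequence $(\theta_k)$ has an accumulation point in $\Theta$.*

Suppose it has none. Then every accumulation point of $(g_k)$ is a degenerate limit. If a subsequence of $(h_k)$ tended to zero, (3.4) would contradict (2.2). Thus $\liminf\|h_k\|>0$, and (3.5) gives $\sum\alpha_k<\infty$. Put

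$$\hat h_k=\frac{g_{k+1}-g_k}{\alpha_k}.$$

By (3.3), $\hat h_k-h_k\to0$. Consequently $(g_k)$ converges to a degenerate limit $s$, and $s\notin\mathcal M$ by (2.2). Define

$$r=f-s,\qquad \sigma_k=\sum_{j\ge k}\alpha_j,\qquad a_k=\frac{s-g_k}{\sigma_k}.$$

The vectors $a_k$ are weighted averages of the $\hat h_j$, so they are bounded.

We claim that $\hat h_k-a_k\to0$ along a subsequence, so that these steps point almost directly at $s$. A comparison of velocity with the radial direction is also used, for analytic gradient flows, in [13].

By Lemma 3.2, the distance of $a_k$ from $T(\theta_k)$ tends to zero. The same is then true of $\hat h_k-a_k$. Since $r-\hat h_k=u_k+o(1)$, (3.4) gives

$$\langle r-\hat h_k,\ \hat h_k-a_k\rangle\to0. \tag{3.6}$$

The identity $\sigma_ka_k=\alpha_k\hat h_k+\sigma_{k+1}a_{k+1}$ can be written as

$$a_{k+1}=a_k-\beta_k(\hat h_k-a_k),\qquad\beta_k=\alpha_k/\sigma_{k+1}.$$

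Here $\sum\beta_k=\infty$, because $\prod_{j=0}^k(1+\beta_j)=\sigma_0/\sigma_{k+1}\to\infty$. Using (3.6), we obtain

$$\begin{aligned}\|r-a_{k+1}\|^2-\|r-a_k\|^2&\ge2\beta_k\langle r-a_k,\ \hat h_k-a_k\rangle\\&=2\beta_k\big(\|\hat h_k-a_k\|^2+o(1)\big).\end{aligned}$$

Since $(a_k)$ is bounded, this forces $\liminf\|\hat h_k-a_k\|=0$, as claimed.

Along a further subsequence, $h_k$ and $a_k$ have a common limit $a$. By (3.4),

$$r-a\in\mathcal A. \tag{3.7}$$

Consider the open convex cone

$$\mathcal K=\{\lambda(x-s):\lambda>0,\ x\in\mathcal C\}.$$

It is disjoint from $\mathcal A$ by (2.2). We have $r\in\mathcal K$ and $-a=\lim(g_k-s)/\sigma_k\in\overline{\mathcal K}$. Therefore $r-a\in\mathcal K$, contrary to (3.7).

*Step 2. The whole sequence converges.*

We follow the argument of [1]. Let $\theta^*\in\Theta$ be an accumulation point. The numbers $e_k=F(\theta_k)-F(\theta^*)$ decrease to zero. If some $e_k=0$, then $h_k=0$ by (3.2), and we are done.

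Otherwise we use the Łojasiewicz inequality for the analytic function $F$ (see [1]). It states that, in a ball around $\theta^*$,

$$|F-F(\theta^*)|^{1-\mu}\le K|\nabla F|$$

for some $K>0$ and $0<\mu<1$. For $\theta_k$ in a sufficiently small such ball, both $|d_k|$ and $|\nabla F(\theta_k)|$ are at most a constant times $\|h_k\|$. By concavity and (3.2), there is $\rho>0$ such that for these $k$

$$e_k^\mu-e_{k+1}^\mu\ge\tfrac14\mu e_k^{\mu-1}\alpha_k\|h_k\|^2\ge\rho\,|\theta_{k+1}-\theta_k|.$$

Choose $k$ for which $|\theta_k-\theta^*|+e_k^\mu/\rho$ is smaller than the radius of the ball. Summation shows that all later iterates stay in the ball and form a path of finite length. Hence $\theta_k\to\theta^*$.

*Step 3. The limit is stationary.*

Otherwise $h_k$ tends to a nonzero vector. For small $\alpha$ and large $k$, Taylor's formula gives, uniformly in $k$,

$$G(\theta_k+\alpha d_k)=g_k+\alpha h_k+O(\alpha^2),\qquad F(\theta_k+\alpha d_k)=F(\theta_k)-\alpha\|h_k\|^2+O(\alpha^2).$$

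So there is $\delta>0$ such that, for large $k$, every $\alpha\le\delta\eta_k$ passes both tests. Then $\alpha_k\ge\delta\eta_k/2$, which contradicts (3.5).

The last assertion of the theorem follows from Theorem 2.6. ∎

## 4. Growth laws with linear coefficients

Let $J$ be an open interval, and let $\varphi_1,\dots,\varphi_n\in C^1(J)$ be a basis of a space $V$. Let $g(t;\theta)$ be the solution of

$$y'=v(y):=\sum_{j=1}^nc_j\varphi_j(y),\qquad y(t_1)=y_1, \tag{4.1}$$

where $\theta=(y_1,c_1,\dots,c_n)$ and $N=n+1$. The set $\Theta$ consists of all $\theta$ for which $v(y_1)>0$ and the solution exists in $J$ on $[t_1,t_m]$. This set is open. By uniqueness of solutions, $y'>0$ on the whole time interval.

The basic example is the space of polynomials of degree less than $n$ on $J=\mathbb R$. For $n=3$ its solutions include the Bass curve and the logistic curve with both asymptotes unknown. Three other examples, with $A,\gamma>0$ fixed, are

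$$\begin{aligned}&\operatorname{span}\{y[1-(y/A)^\gamma]\}&&\text{on }(0,A),\\&\operatorname{span}\{y,\ y^{1+\gamma}\}&&\text{on }(0,\infty),\\&\operatorname{span}\{y,\ y\ln y\}&&\text{on }(0,\infty).\end{aligned}\tag{4.2}$$

They give the law (1.1) with known saturation level, the same law with both coefficients free, and the Gompertz law. All four examples satisfy hypotheses (i) and (ii) below.

**Theorem 4.1.** *Let $m>n+1$, and suppose that*

(i) *$V$ is a Haar space on $J$;*

(ii) *the integral $\int dy\big/\sum_j|\varphi_j(y)|$ diverges at each finite endpoint of $J$;*

(iii) *the values $f_i$ lie in $J$, and $f_1<\dots<f_m$.*

*Then the following statements hold.*

(I) *A best approximation by the model (4.1) exists in the least-squares sense and in every other monotone norm. In weighted maximum norms it is unique.*

(II) *Suppose further that the $\varphi_j$ are analytic on $J$ and extend analytically across its finite endpoints, or that $V$ is one of the spaces (4.2). Then the iteration (3.1)–(3.3) converges to a stationary point from every $\theta_0\in\Theta$. For all data in an open neighbourhood of $\mathcal M$, the limit is the unique global minimizer.*

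When the coefficients become unbounded, the solutions approach staircases. The next lemma says that these cannot alternate sufficiently often around increasing data. We state it in a form that will also serve in Section 6. Fix any norm on $V$.

**Lemma 4.2.** *Let $V$ be a Haar space, and let $y_k:[t_1,t_m]\to J$ satisfy $y_k'=v_k(y_k)>0$, where $v_k\in V$ and $\|v_k\|\to\infty$. Let each of the real numbers $s_0\le\dots\le s_{n+1}$ be the limit of a sequence of values $y_k(\tau_k)$. Assume that, whenever $[s_{j-1},s_j]\subset J$, the time spent by $y_k$ in any fixed neighbourhood of this interval has positive lower limit.*

*Then there are no points $b_0<\dots<b_{n+1}$ in $J$ for which the numbers $b_j-s_j$ are alternately $\ge0$ and $\le0$, in either order.*

**Proof.** Suppose that such points exist. Passing to a subsequence, let $v_k/\|v_k\|\to v\ne0$. As $j$ runs from $1$ to $n+1$, the following two cases occur alternately.

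In the first case, $s_{j-1}\le b_{j-1}<b_j\le s_j$. Choose any $x_j\in(b_{j-1},b_j)$. For large $k$ it is a value of $y_k$, so $v_k(x_j)>0$. Hence $v(x_j)\ge0$.

In the second case, $b_{j-1}\le s_{j-1}\le s_j\le b_j$. Then $v$ has a zero $x_j\in[s_{j-1},s_j]$. Otherwise $|v_k|$ would tend to infinity uniformly on a bounded neighbourhood of this interval, and the time spent there would tend to zero.

The points $x_1,\dots,x_{n+1}$ are strictly increasing, and $v$ is alternately nonnegative and zero at them. By (H1), $v=0$, a contradiction. ∎

**Proof of Theorem 4.1.** We verify the hypotheses of Theorems 2.5 and 3.3.

*The Haar conditions.* Suppose that solutions with right-hand sides $v$ and $\tilde v$ agree at $n+1$ times, with common values $x_0<\dots<x_n$. Their travel times between these values agree, so

$$\int_{x_{j-1}}^{x_j}\left(\frac1{v(y)}-\frac1{\tilde v(y)}\right)dy=0,\qquad j=1,\dots,n.$$

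Thus $v-\tilde v$ has a zero in each of $n$ disjoint open intervals. Hence $v=\tilde v$, and the solutions coincide.

The derivative $h$ of the solution in a parameter direction $(\delta y_1,\delta v)$ satisfies $h'=v'(y)h+\delta v(y)$ and $h(t_1)=\delta y_1$. Therefore

$$\frac{d}{dt}\,\frac{h}{v(y)}=\frac{\delta v(y)}{v(y)}.$$

If $h$ has $n+1$ zeros, Rolle's theorem gives $n$ zeros of $\delta v$. Then $\delta v=0$, so $h=0$ and $\delta y_1=0$. We conclude that (4.1) is a Haar model.

*Admissibility.* The set

$$\mathcal C=\{f\in J^m:f_1<\dots<f_m\}$$

is open and convex, and contains $\mathcal M$. Suppose that $f\in\mathcal C$, that $s=\lim G(\theta_k)$ is a degenerate limit, and that $f-s\in\mathcal A$. Let $y_k$ and $v_k$ correspond to $\theta_k$.

If $(v_k)$ is unbounded, apply Lemma 4.2 to a subsequence and to the entries of $s$ and $f$ at the $n+2$ alternation indices. The assumption on times holds because $y_k$ is monotone and the sampling times are fixed and distinct. This gives a contradiction. We may therefore assume that $v_k\to v$.

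The vector $s$ is not constant. Otherwise $f-s$ would be strictly increasing and could not alternate at three indices. Thus $s_1<s_m$. Since the coefficients are bounded, there is $\delta>0$ with

$$t_m-t_1=\int_{y_k(t_1)}^{y_k(t_m)}\frac{dy}{v_k(y)}\ge\delta\int_{y_k(t_1)}^{y_k(t_m)}\frac{dy}{\sum_j|\varphi_j(y)|}.$$

By (ii), both $s_1$ and $s_m$ lie in $J$. The $y_k$ therefore stay in a compact subset of $J$ and converge to a nonconstant, nondecreasing solution of $y'=v(y)$. Hence $v(s_1)>0$, and $(\theta_k)$ converges in $\Theta$. This contradiction shows that $\mathcal C$ is admissible, and (I) follows.

*Tameness.* Under the assumptions of (II), $G$ is analytic. A vector $x\in\mathcal C$ belongs to $\mathcal M$ exactly when some $v\in V$ satisfies

$$v>0\text{ on }[x_1,x_m],\qquad\int_{x_i}^{x_{i+1}}\frac{dy}{v(y)}=t_{i+1}-t_i\quad(1\le i<m). \tag{4.3}$$

By the theorem of Comte, Lion and Rolin [3], the volume of the fibres of a globally subanalytic family, where finite, is a polynomial in globally subanalytic functions and their logarithms. In particular it is definable in $\mathbb R_{\rm an,exp}$.

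The integral in (4.3) is the area of

$$\{(y,z):x_i<y<x_{i+1},\ 0<zv(y)<1\}.$$

If the $\varphi_j$ extend analytically as assumed, these sets form a globally subanalytic family, with $x$ in a fixed ball and the coefficients unrestricted. So the model is tame. If the $\varphi_j$ are polynomials, the family is semialgebraic without any bound on $x$, and the whole of $\mathcal M$ is definable. The spaces (4.2) are reduced to polynomial spaces by the definable substitutions $y\mapsto y^\gamma$ and $y\mapsto\ln y$. Theorem 3.3 now gives (II). ∎

**Remark 4.3.** None of (i)–(iii) can simply be omitted. For (iii), see Example 2.1. For the other two take $t=(1,2,3)$ and unit weights.

For (i), let $V=\operatorname{span}\{y\}$, $J=\mathbb R$ and $f=(-2,-1,10)$. Negative solutions give $F>50$ and positive ones give $F>5/2$. The infimum $5/2$ is approached by $10e^{c(t-3)}$ as $c\to\infty$.

For (ii), let $V=\operatorname{span}\{1\}$, $J=(0,\infty)$ and $f=(1,2,9)$. The regression line $4t-4$ is a limit of solutions, but its value at $t=1$ is outside $J$.

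The least-squares solution need not be unique for all increasing data.

**Example 4.4.** Let $V=\operatorname{span}\{y\}$ on $(0,\infty)$, and let

$$t=(0,1,2),\qquad f=(7,8,112),\qquad p=(256,112,1).$$

The solutions are $ax^t$ with $a>0$ and $x>1$. Minimizing over $a$ gives

$$2F=\|f\|^2-112^2\,\frac{(z+2)^2}{z^2+5},\qquad z=\frac x4+\frac4x.$$

The minimum occurs at $z=5/2$, that is, at both $x=2$ and $x=8$.

## 5. Positive sums of exponentials

Consider the model

$$g(t;\theta)=\sum_{j=1}^qa_je^{\lambda_jt},\qquad a_j>0,\quad\lambda_1<\dots<\lambda_q, \tag{5.1}$$

with real exponents and $N=2q$. For $\xi\in\mathbb R^m$ put $P_\xi(\lambda)=\sum_i\xi_ie^{\lambda t_i}$. Let $\mathcal P$ be the compact set of all $\xi$ with $\sum|\xi_i|=1$, with at most $2q-1$ nonzero entries, and with $P_\xi\ge0$ on $\mathbb R$. Then

$$\mathcal C_q=\Big\{f\in\mathbb R^m:\sum_i\xi_if_i>0\text{ for all }\xi\in\mathcal P\Big\} \tag{5.2}$$

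is an open convex cone.

By Descartes' rule, the number of real zeros of $P_\xi$, counted with multiplicity, is at most the number of sign changes of $\xi$. For $\xi\in\mathcal P$ all zeros are multiple, so there are at most $q-1$ distinct ones. Hence $\mathcal C_q$ contains every finite vector

$$f_i=\int e^{\lambda t_i}\,d\nu(\lambda),$$

where $\nu$ is a positive measure with at least $q$ points in its support. In particular it contains $\mathcal M$.

**Theorem 5.1.** *Let $m>2q$ and $f\in\mathcal C_q$. Then the least-squares problem for (5.1) has a solution, and the iteration (3.1)–(3.3) converges to a stationary point from every $\theta_0\in\Theta$. For all data in an open neighbourhood of $\mathcal M$, the limit is the unique global minimizer.*

**Proof.** The model is plainly tame. It is a Haar model by the classical bound on the zeros of real exponential polynomials [2,12]. It remains to show that $\mathcal C_q$ is admissible.

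Let $s$ be a degenerate limit. Pass to a subsequence along which each exponent converges in $[-\infty,\infty]$ and each sampled term of (5.1) converges. The latter is possible because the terms are positive and their sum is bounded. A term whose exponent tends to $-\infty$ contributes only to $s_1$. A term whose exponent tends to $+\infty$ contributes only to $s_m$.

Let $\delta\in\{0,1,2\}$ be the number of these two kinds that occur. Except at the corresponding $\delta$ end indices,

$$s_i=\sum_{j=1}^lb_je^{\mu_jt_i},$$

where $b_j>0$, the $\mu_j$ are distinct, and $l+\delta\le q$. Also $l\le q-1$, since otherwise the parameters would converge in $\Theta$. In all three cases,

$$2q+1-\delta\ge2l+2.$$

Suppose that $f-s\in\mathcal A$. After removal of the exceptional indices, at least $2l+2$ consecutive alternation indices remain. Among them choose $2l+1$ at which $f-s$ has the weak signs $-,+,\dots,-$.

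There is a nonzero $\xi$ supported on these indices for which $P_\xi$ has a double zero at each $\mu_j$, since this imposes $2l$ linear conditions. By Descartes' rule, the $2l+1$ entries alternate strictly, these zeros are exactly double, and there are no other zeros. After normalization the entries have the signs $+,-,\dots,+$, and $\xi\in\mathcal P$. Now

$$\sum_i\xi_is_i=\sum_jb_jP_\xi(\mu_j)=0,\qquad\sum_i\xi_i(f_i-s_i)\le0,$$

contrary to $f\in\mathcal C_q$. Theorems 2.5 and 3.3 complete the proof. ∎

Thus exact data from (5.1) are recovered from every starting point, however close together the true exponents are.

## 6. The asymmetric $S$-function

We return to (1.1), now with $A$ and $\gamma$ unknown. Put $z=\ln y$, $w=z'$ and $\kappa=c\gamma$. Then

$$z'=w,\qquad w'=-w(\kappa-\gamma w). \tag{6.1}$$

Following Schnute [17], we allow $\kappa$ and $\gamma$ to be arbitrary real numbers. This adds, among others, the Gompertz curve ($\gamma=0$) and the von Bertalanffy curve ($\gamma=-\frac13$). Let $z_1,w_1$ be the values at $t_1$, and take

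$$g(t;\theta)=z(t),\qquad\Theta=\{(z_1,w_1,\kappa,\gamma):w_1>0,\ \kappa-\gamma w_1>0\}. \tag{6.2}$$

For these parameters $w$ is positive and strictly decreasing, and the solution exists for all $t\ge t_1$.

**Theorem 6.1.** *Let $m\ge5$, and let $f_i$ be the logarithms of the observed values. Suppose that the relative growth rates*

$$\frac{f_{i+1}-f_i}{t_{i+1}-t_i},\qquad i=1,\dots,m-1, \tag{6.3}$$

*are positive and strictly decreasing. Then the least-squares problem for (6.1), (6.2) has a solution, and the iteration (3.1)–(3.3) converges to a stationary point from every $\theta_0\in\Theta$. For all data in an open neighbourhood of $\mathcal M$, the limit is the unique global minimizer.*

**Proof.** The function $x=-w$ is an increasing solution of (4.1) for the Haar space $\operatorname{span}\{x,x^2\}$ on $(-\infty,0)$. If a difference of two functions $z$, or a parameter derivative of $z$, has four zeros, then its time derivative has three. By the Haar conditions proved in Section 4, that time derivative and the corresponding changes of $w_1,\kappa,\gamma$ vanish. So does the change of $z_1$. Thus we have a Haar model with $N=4$.

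The model is analytic. The increments of $t$ and $z$ are integrals of the rational functions $1/[w(\kappa-\gamma w)]$ and $1/(\kappa-\gamma w)$, so tameness follows as in (4.3).

Let $\mathcal C$ be the set of all $f$ for which the rates (6.3) are positive and strictly decreasing. It is open and convex, and contains $\mathcal M$. Suppose that $f\in\mathcal C$, that $s=\lim G(\theta_k)$ is a degenerate limit, and that $f-s$ alternates at sampling times $\tau_0<\dots<\tau_4$.

For $j=0,\dots,3$, let $b_j$ and $\bar s_j$ be the negatives of the secant slopes of $f$ and $s$ on $[\tau_j,\tau_{j+1}]$. Then $b_0<\dots<b_3<0$, and the four numbers $b_j-\bar s_j$ alternate weakly in sign. The mean $\bar x_{k,j}$ of $x_k=-w_k$ on this interval is a value of $x_k$ and tends to $\bar s_j$.

We check the assumption on times in Lemma 4.2. Let $1\le j\le3$ and $\epsilon>0$. On $[\tau_{j-1},\tau_j]$ we have $x_k\le\bar x_{k,j}$. If $\rho$ is the fraction of this interval on which $x_k\ge\bar x_{k,j-1}-\epsilon$, then

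$$\bar x_{k,j-1}\le(1-\rho)(\bar x_{k,j-1}-\epsilon)+\rho\,\bar x_{k,j},$$

and hence

$$\rho\ge\frac{\epsilon}{\bar x_{k,j}-\bar x_{k,j-1}+\epsilon}.$$

This bound has a positive limit, as required. Lemma 4.2 now shows that $(\kappa_k,\gamma_k)$ is bounded.

Consequently $-w_k'\le Kw_k(1+w_k)$ for some constant $K$, and

$$z_k(t_m)-z_k(t_1)\ge\frac1K\ln\frac{1+w_k(t_1)}{1+w_k(t_m)}.$$

The left side is bounded. So is $w_k(t_m)$, which does not exceed the mean slope of $z_k$. Thus $w_k(t_1)$ is bounded as well.

A subsequence of $(\theta_k)$ therefore converges to a boundary point of $\Theta$, where $w_1(\kappa-\gamma w_1)=0$. The limiting $w$ is constant, so all $\bar s_j$ are equal. But then $b_j-\bar s_j$ is strictly increasing and cannot alternate in four terms. Hence $\mathcal C$ is admissible, and Theorems 2.5 and 3.3 apply. ∎

**Remark 6.2.** When $A$ and $\gamma$ are fixed, monotonicity of the data is unnecessary if $c$ may have either sign. Fit (1.2) on the original scale, with $\theta=(\ln b,c)\in\mathbb R^2$. This is a tame Haar model, being a fixed function with nonzero derivative applied to an affine function of $t$.

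Every degenerate limit consists of a block of zeros and a block of values $A$, in either order and possibly empty, separated by at most one other entry. If $0<f_i<A$ for all $i$, then $f-s$ is strictly positive on the block of zeros and strictly negative on the other block. It cannot alternate at three indices. So $(0,A)^m$ is admissible, and Theorems 2.5 and 3.3 apply to all such data.

If the data are also nondecreasing and nonconstant, every stationary point has $c>0$. For $c<0$ the residual would be strictly increasing, contrary to Lemma 2.4(i). For $c=0$ the normal equations would make the left side of (1.3) vanish, contrary to Chebyshev's inequality.

**Example 6.3.** Example 2.6 of [18] has unit weights, $t=(1,2,3,4)$ and $f=(0.5,\,0.5,\,200,\,200)$. The iteration used there is reported not to converge for $200<A<256$. By Remark 6.2, optimal parameters with $b,c>0$ exist for every $A>200$ and every $\gamma>0$ (compare [9]). For all these values, the iteration (3.1)–(3.3) converges from every starting point to a stationary point with $b,c>0$.
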